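# Optimal Exploration Times of Policy Gradient Methods in Weakly Smooth Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Weakly smooth policy classes have been motivated by exploration: a policy with heavier tails finds a distant reward sooner. We ask how quickly policy gradient can find and learn a sparse reward when the policy class is chosen as well as possible. With $M$ mutually exclusive goals and $N$ parameters, the optimal time is of order $M^{\max(1,3/N)}$ for exact gradient flow. For single-sample policy gradient with a fixed step size, it is of order $M^{\max(1,2/N)}$. Each rate gains one logarithm at its critical dimension. When the goals are single actions, the faster rate is available exactly when the score may be non-Lipschitz. The gain comes from ripples in the policy rather than from its tails. For a reward bump at distance $D$, every unimodal location policy needs order $D^3$ episodes, while a rippled one needs only order $D^2\log^2D$.

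## 1 Introduction

In reinforcement learning with sparse rewards, policy gradient receives no signal until it happens to sample a rewarded action. The choice of policy class therefore governs how long learning takes. Zhang, Erdogdu and Garg [ZEG21] developed a convergence theory for classes with Hölder continuous scores, and motivated it with an exploration problem. A reward bump lies at an unknown location, and a generalized Gaussian policy finds it much sooner than a Gaussian one.

That comparison leaves the best possible class undetermined. It also mixes two properties, tail weight and smoothness, although heavy tails such as the Cauchy tail are compatible with Lipschitz scores. We study two questions: (i) *what is the shortest exploration time that any weakly smooth class can achieve*, and (ii) *does weak smoothness itself help*?

**Summary of Contributions.** We answer both with matching upper and lower bounds. Suppose that one of $M$ actions is rewarded, the class has $N$ parameters, the score is $\beta$-Hölder, and the step size is $h$. The optimal expected time to learn the rewarded action is of order

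$$\frac Mh\int_1^{M^{1/N}}\frac{\rho^{2-N}}{1+s\rho}\,d\rho,\qquad s=\begin{cases}h^{\beta/(1-\beta)},&\beta<1,\\0,&\beta=1.\end{cases}$$

For one parameter and fixed $h$, weak smoothness thus lowers the time from $M^3$ to $M^2$. When each goal is an interval of actions, sampling noise gives the same gain even for Lipschitz scores. Exact gradient flow never obtains it. In the example of [ZEG21], we show that no unimodal tail obtains it either, whereas a suitably rippled tail does, up to logarithms.

We define the problem in §2 and the algorithms in §3, give examples in §4, and state the results in §5. Earlier work is discussed in §6 and limitations in §7. All proofs are in the appendices.

## 2 Background

### 2.1 Sparse-Reward Problems

We work with a single-state decision process with discount factor zero. The action space $\mathcal A$ carries a $\sigma$-finite measure $da$. Norms are Euclidean.

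**Policies:** A policy class is a jointly measurable family of positive probability densities $\pi_\theta$ on $\mathcal A$, indexed by $\theta\in\mathbb R^N$.

**Goals:** There are $M$ reward functions $r_1,\dots,r_M:\mathcal A\to[0,1]$, which are nonzero on pairwise disjoint sets of positive measure. Their values $J_i(\theta)=\int r_i\pi_\theta\,da$ satisfy $\sum_iJ_i\le1$.

**Exploration Time:** The algorithm starts at $\theta_0=0$ and is run with one reward $r_i$. We define

$$\tau_i=\inf\{t:J_i(\theta_t)\ge1/2\},\qquad T=\frac1M\sum_{i=1}^M\mathbb E\tau_i.$$

The class may depend on the list of rewards and on the step size, but not on $i$. As a benchmark, trying the goals one after another takes order $M$ episodes.

## 3 Algorithms

### 3.1 Policy Class

Write $\psi_\theta(a)=\nabla_\theta\log\pi_\theta(a)$ for the score.

**Assumption 1.** (Weak Smoothness) For some $\beta\in(0,1]$ and $L>0$, and all $a,\theta,\theta'$,
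$$\|\psi_\theta(a)-\psi_{\theta'}(a)\|\le L\|\theta-\theta'\|^\beta.$$

**Remarks:** This is the score condition of [ZEG21, Assumption 1]. It implies their KL and second-moment conditions (Appendix A), and their ergodicity condition is trivial with one state.

Using $\Lambda\theta$ as the parameter divides $L$ by $\Lambda^{1+\beta}$ and multiplies the equivalent step size by $\Lambda^2$. We therefore take $L=1$ unless stated otherwise.

### 3.2 Policy Gradient

Policy gradient (PG) draws independent actions $a_1,\dots,a_B\sim\pi_{\theta_{t-1}}$ and sets

$$\theta_t=\theta_{t-1}+\frac{h_t}B\sum_{j=1}^Br_i(a_j)\psi_{\theta_{t-1}}(a_j).$$

Natural policy gradient (NPG) multiplies this increment by $(K_t+\xi I)^{-1}$, where $K_t\succeq0$ estimates the Fisher matrix. These are Algorithms 1 and 2 of [ZEG21] in our setting.

We also consider the gradient flow $\dot\theta=\nabla J_i(\theta)$, for which $\tau_i$ is measured in continuous time. If the flow has several solutions, our lower bound applies to each.

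### 3.3 Learning Rates

Our universal lower bound allows any step sizes $0\le h_t\le h\le1$. This includes the three schedules of [ZEG21] with $\lambda\le1$. *Single-sample PG* means $B=1$ and a constant step size $h\in(0,1]$, so that iterations and episodes coincide.

## 4 Applications

**Example 1.** (Distant Bump, [ZEG21]) Let $\mathcal A=\mathbb R$ and $r(a)=(1-(a-\theta^*)^2)_+$, and put $D=|\theta^*|$. A *location policy* is $\pi_\theta(a)=p(a-\theta)$. It is *unimodal* if $p$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. Generalized Gaussian and Student policies are unimodal. The centres $\theta^*=2,4,\dots,2M$ give $M$ goals.

**Example 2.** (Single-Action Goals) Let $\mathcal A=\{0,1,\dots,M\}$ and $r_i=\mathbf 1_{\{i\}}$. Action $0$ is never rewarded.

**Example 3.** (Interval Goals) Let $\mathcal A=[0,M+1)$ and $r_i=\mathbf 1_{[i,i+1)}$. A class can now assign different scores to different actions within one goal.

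**Example 4.** (Episodic Problems) In a finite-horizon MDP with $M$ mutually exclusive terminal goals, regard a trajectory as one action and absorb the dynamics into $da$. The trajectory score satisfies Assumption 1 with $L$ multiplied by the horizon, and PG becomes REINFORCE. Theorem 1 below then applies.

## 5 Main Results

For $s\in[0,1]$, define

$$\mathcal I(M,s)=M\int_1^{M^{1/N}}\frac{\rho^{2-N}}{1+s\rho}\,d\rho.$$

Throughout, $M\ge M_0$. The positive constants $c,C,M_0$ depend only on $N,\beta,L$ unless indicated. *Optimal* refers to the infimum of $T$ over all classes satisfying Assumption 1. All our upper bounds hold for every goal, and not only on average.

**Theorem 1.** (Universal Lower Bound) *For any goals, any $L$, any batch size and any step sizes $h_t\le h\le1$, PG satisfies*
$$T\ge c\,\mathcal I(M,1)/h.$$
*The same holds for NPG when $h_t/\xi\le h$.*

**Theorem 2.** (Gradient Flow) *For any goals, gradient flow satisfies $T\ge c\,\mathcal I(M,0)$. In Examples 2 and 3, a class with bounded Lipschitz score achieves $T\le C\,\mathcal I(M,0)$.*

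**Theorem 3.** (Single-Action Goals) *Let $s=h^{\beta/(1-\beta)}$ for $\beta<1$, and $s=0$ for $\beta=1$. In Example 2, the optimal exploration time of single-sample PG lies between $c\,\mathcal I(M,s)/h$ and $C\,\mathcal I(M,s)/h$.*

**Remarks:** The quantity $s^2$ has the form of the constant-step bias in the convergence bounds of [ZEG21]. A weakly smooth log-probability can have slope $s$ at every iterate while its average slope is zero. This obstructs convergence, but it can also carry the parameter across a plateau at constant speed.

**Theorem 4.** (Interval Goals) *In Example 3, for every $h\in(0,1]$ there is a class with bounded Lipschitz score for which single-sample PG satisfies $T\le C(N,h)\,\mathcal I(M,1)$.*

Evaluating the integrals gives the following.

**Corollary 1.** *For fixed $N,\beta,h$, the optimal exploration times have these orders as $M\to\infty$.*

| Method and goals | $N=1$ | $N=2$ | $N=3$ | $N\ge4$ |
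|---|---|---|---|---|
| Gradient flow, Example 2 or 3, any $\beta$ | $M^3$ | $M^{3/2}$ | $M\log M$ | $M$ |
| Single-sample PG, Example 2, $\beta=1$ | $M^3$ | $M^{3/2}$ | $M\log M$ | $M$ |
| Single-sample PG, Example 2, $\beta<1$ | $M^2$ | $M\log M$ | $M$ | $M$ |
| Single-sample PG, Example 3, any $\beta$ | $M^2$ | $M\log M$ | $M$ | $M$ |

Finally, we return to the example that prompted the question.

**Theorem 5.** (Tails and Ripples) *Consider Example 1, and let $\tau$ be the first time the value reaches $1/2$.*

*(a) For every unimodal location policy satisfying Assumption 1 with any $L$, every batch size, all step sizes $h_t\le h\le1$ and all $D\ge12$, PG satisfies*
$$\mathbb E\tau\ge c\,D^3/h.$$

*(b) There are absolute constants $L,h_0,C$ with the following property. For each $h\le h_0$, there is a location policy with bounded $L$-Lipschitz score such that single-sample PG satisfies*
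$$\mathbb E\tau\le C\,h^{-2}D^2\log^2D\qquad\text{for every }\theta^*\text{ with }D\ge2.$$

**Remarks:** The policy in (b) does not depend on $D$. By Theorem 1, its exponent $2$ cannot be improved by any one-parameter class satisfying Assumption 1.

## 6 Related Work

### 6.1 Optimization and Stochastic Approximation

The ascent inequality for Hölder gradients is standard [DGN14]. Our lower bounds combine it with a length–area argument and a Hardy-type integration by parts. Prescribing a gradient orbit through small disjoint perturbations is a device used by Ríos-Zertuche [Río20] to build pathological subgradient sequences.

Transport without an average force is the subject of Brownian ratchet theory [Rei02]. Theorem 4 uses transport by asymmetric noise [ŁBH95], and Theorem 5(b) uses transport by position-dependent noise [Büt87, Lan88]. These mechanisms are known. We realize them through the score of a policy and show that they give optimal exploration exponents.

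### 6.2 Reinforcement Learning

The closest works are [ZEG21] and [BPZ+21], which propose heavier-tailed policies for exploration and prove stationarity rates under Hölder scores. The latter also studies exit times from local optima.

Slow learning has been established for softmax policies [LWCC21], for linear autoregressive policies limited by their base model [ME26], and in a solvable continuous model, where the time is exponential in the squared distance to the goal [VR26]. Alternatives to the softmax are studied in [MXD+20, LTMM26]. These works analyse specified parametrizations. We know of no earlier result that determines the optimal exploration time over all classes of a given dimension and smoothness.

## 7 Discussion

Heavy tails make the first reward arrive sooner, but they leave a nearly flat slope for the algorithm to climb. Ripples let a fixed step size cross that slope ballistically. Three parameters then suffice to match the order of direct search.

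Our constructions establish what is possible and are not practical recommendations. They are tuned to the step size, and the one in Theorem 3 relies on an exact resonance. We have not determined the optimal dependence on $h$ in Theorems 4 and 5(b), or the optimal rates for decaying step sizes. The lower bounds also use the fact that unrewarded samples produce no update, so they do not cover baselines or entropy bonuses.

---

Appendix A derives consequences of Assumption 1. Appendix B proves the lower bounds in Theorems 1–3, and Appendix C proves the upper bounds in Theorems 2–4. Appendix D proves Theorem 5.

## A Consequences of Weak Smoothness

Integrating Assumption 1 along a segment gives

$$\log\pi_{\theta+\eta}(a)\ge\log\pi_\theta(a)+\langle\psi_\theta(a),\eta\rangle-\frac{L\|\eta\|^{1+\beta}}{1+\beta}.\tag{1}$$

**Lemma 1.** *For all $\theta$ and $a$,*
$$\pi_\theta(a)e^{\|\psi_\theta(a)\|}\le C\int_{\|z-\theta\|\le3}\pi_z(a)\,dz.$$

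**Proof:** Choose a unit vector $e$ with $\langle\psi_\theta(a),e\rangle=\|\psi_\theta(a)\|$. If $\|\eta-2e\|\le1$, then $\langle\psi_\theta(a),\eta\rangle\ge\|\psi_\theta(a)\|$ and $\|\eta\|\le3$. Exponentiate (1) and integrate over these $\eta$. ∎

The lemma provides a locally uniform integrable bound on $\pi_\theta\|\psi_\theta\|$. Hence $J_i$ is $C^1$ and $\mathbb E\psi_\theta=0$. The lemma also gives $\mathbb Ee^{\|\psi_\theta\|}\le C$, and (1) gives $\mathrm{KL}(\pi_\theta\|\pi_{\theta+\eta})\le L\|\eta\|^{1+\beta}$.

Define the mass of goal $i$ near the sphere of radius $\rho\ge0$ by

$$m_i(\rho)=\int_{\mathbb R^N}J_i(z)\,e^{-|\|z\|-\rho|}\,dz.$$

The triangle inequality and Lemma 1 give, respectively,

$$m_i(\rho')\ge e^{-|\rho-\rho'|}m_i(\rho),\qquad J_i(\theta)\le\int r_i\pi_\theta e^{\|\psi_\theta\|}da\le Cm_i(\|\theta\|).\tag{2}$$

**Lemma 2.** *There are a radius $R$ and a set $\mathcal F$ of goals such that $J_i(\theta)<1/2$ whenever $i\in\mathcal F$ and $\|\theta\|\le R$, and such that for all $s\in[0,1]$,*
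$$\frac1M\sum_{i\in\mathcal F}\int_0^R\frac{\rho\,d\rho}{(1+s\rho)\,m_i(\rho)}\ge c\,\mathcal I(M,s).$$

**Proof:** If $J_i\ge1/2$ somewhere in the ball of radius $R$, Lemma 1 gives $\int_{\|z\|\le R+3}J_i\,dz\ge c$. Since $\sum_iJ_i\le1$, at most $C(R+3)^N$ goals have this property. Take $R=c_0M^{1/N}$ with $c_0\le1$ small. For $M\ge M_0$, the set $\mathcal F$ of remaining goals has at least $M/2$ elements.

The bound $\sum_iJ_i\le1$ also gives $\sum_im_i(\rho)\le C(1+\rho)^{N-1}$. By Cauchy–Schwarz,

$$\frac1M\sum_{i\in\mathcal F}\frac1{m_i(\rho)}\ge\frac{|\mathcal F|^2}{M\sum_im_i(\rho)}\ge cM(1+\rho)^{1-N}.$$

Multiply by $\rho/(1+s\rho)$, integrate over $[c_0,R]$, and substitute $\rho=c_0\rho'$. ∎

## B Lower Bounds

Fix $i\in\mathcal F$. To succeed, the parameter must leave the ball of radius $R$.

### B.1 Theorem 1

Put $U(\theta)=\int_0^{\|\theta\|}d\rho/m_i(\rho)$. By (2), any increment $\Delta$ satisfies

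$$U(\theta+\Delta)-U(\theta)\le\frac{e^{\|\Delta\|}-1}{m_i(\|\theta\|)}.$$

For both algorithms, $\|\Delta\|\le\frac hB\sum_jr_i(a_j)\|\psi_\theta(a_j)\|$. Since $hr_i\le1$, convexity gives

$$e^{\|\Delta\|}-1\le\frac hB\sum_jr_i(a_j)e^{\|\psi_\theta(a_j)\|}.$$

By (2), the conditional expected increase of $U$ is therefore at most $Ch$ per iteration. If $\mathbb E\tau_i<\infty$, optional stopping and Fatou's lemma give

$$Ch\,\mathbb E\tau_i\ge\int_0^R\frac{d\rho}{m_i(\rho)}.$$

Apply Lemma 2 with $s=1$. ∎

### B.2 Theorem 2

Suppose $\tau_i<\infty$. Let $\sigma(t)$ be the arclength of the flow and write $J=J_i(\theta(t))$, so that $\dot J=\dot\sigma^2$. With $X=\sigma\dot\sigma/J$,

$$\frac X2+\frac d{dt}\frac{\sigma^2}{4J}=X-\frac{X^2}4\le1.$$

Integrating gives $\tau_i\ge\frac12\int(\sigma/J)\,d\sigma$.

Along the path, $\sigma\ge\|\theta\|$ and $J\le Cm_i(\|\theta\|)$. The radius $\|\theta\|$ is a $1$-Lipschitz function of $\sigma$ and passes from $0$ to $R$. Consequently,

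$$\tau_i\ge c\int_0^R\frac{\rho\,d\rho}{m_i(\rho)}.$$

Apply Lemma 2 with $s=0$. ∎

### B.3 Theorem 3

Let $f=\log J_i$. The parameter moves only when action $i$ is drawn, so it follows the deterministic orbit $\vartheta_{k+1}=\vartheta_k+h\nabla f(\vartheta_k)$ from $\vartheta_0=0$. We may assume that the orbit first reaches $J_i\ge1/2$ at a finite index $k_*$. The waiting times are geometric, so

$$\mathbb E\tau_i=\sum_{k<k_*}e^{-f(\vartheta_k)}.$$

Put $v_k=\|\nabla f(\vartheta_k)\|/2>0$. Step $k$ has length $\Delta_k=2hv_k$, and

$$\frac{\Delta_k^\beta}{1+\beta}\le v_k+s.$$

For $\beta=1$ this follows from $h\le1$. For $\beta<1$ it follows from $\Delta_k^\beta=(2v_k)^\beta s^{1-\beta}\le2\beta v_k+(1-\beta)s$.

Parametrize the polygon through $\vartheta_0,\dots,\vartheta_{k_*}$ by arclength $\sigma$, with vertices at $\sigma_k$. On $[\sigma_k,\sigma_{k+1})$, define

$$v(\sigma)=v_k,\qquad\varphi(\sigma)=f(\vartheta_k)+(v_k-s)(\sigma-\sigma_k).$$

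By (1), $\varphi\le f$ along the polygon, and $\varphi$ can only jump upward at vertices. On segment $k$ we also have $\varphi\ge f(\vartheta_k)-hs^2/2\ge f(\vartheta_k)-1/2$.

Let $w(\sigma)=\sigma/(2+2s\sigma)$. Since $2w-w^2v\le1/v$,

$$\int(2w-w^2v)e^{-\varphi}\,d\sigma\le\sum_{k<k_*}\frac{\Delta_k}{v_k}e^{1/2-f(\vartheta_k)}\le4h\,\mathbb E\tau_i.\tag{3}$$

The function $w^2e^{-\varphi}$ starts at zero, stays nonnegative, and can only jump downward. The integral of its derivative is therefore nonnegative, which means

$$\int w^2v\,e^{-\varphi}\,d\sigma\le\int(2ww'+sw^2)e^{-\varphi}\,d\sigma\le\frac32\int we^{-\varphi}\,d\sigma.$$

Here we used $w'\le1/2$ and $sw\le1/2$. Together with (3), this gives

$$8h\,\mathbb E\tau_i\ge\int we^{-\varphi}\,d\sigma\ge\int\frac w{J_i}\,d\sigma\ge c\int_0^R\frac{\rho\,d\rho}{(1+s\rho)m_i(\rho)}.$$

The last step follows as in B.2, because $w$ is increasing. Apply Lemma 2. ∎

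## C Upper Bounds

It suffices to construct classes for step sizes below a small constant, with Hölder constant bounded independently of $M$ and $h$. Rescaling by a fixed large $\Lambda$, as in §3.1, then gives $L=1$ and all $h\le1$. This changes $h$, $s$ and the time of the flow only by constant factors.

### C.1 A Class with One Ridge per Goal

Let $n=\lceil M^{1/N}\rceil$, and let $K$ be an integer depending only on $N$. Choose distinct points $z_1,\dots,z_M$ in $K\{n,\dots,2n-1\}^N$. In this appendix, put

$$R=Kn,\qquad d_i=\|z_i\|\in[R,2\sqrt NR],\qquad e_i=z_i/d_i.$$

For a parameter $\theta$, write $x_i=\langle\theta,e_i\rangle$ and $y_i=\|\theta-x_ie_i\|$. With $\ell(x)=1+\log(1+e^x)$, define

$$P(x)=\left(\frac{R\ell(x)}{R+\ell(x)}\right)^{N-1}\bigl(2+\tanh(x/R)\bigr),$$

$$A_i(x)=\frac{c_1}MP(x)+\frac35\bigl(1+(x-d_i)^2\bigr)^{-N},$$

$$p_i(\theta)=A_i(x_i)\,e^{g_i(x_i)}(1+y_i^2)^{-N},\qquad p_0=1-\sum_{i\ge1}p_i.$$

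The *ripples* $g_i$ will be chosen later. They will satisfy $|g_i|\le1/10$, and $g_i'$ will be bounded and $\beta$-Hölder with uniform constants.

Put $b_i=A_i'/A_i$. For $s\in[0,1]$ and $x\ge0$, let $H_s(x)=(1+x)^{N-1}\bigl(s+\frac1{1+x}\bigr)$ if $N\ge2$, and $H_s(x)=s+1/R$ if $N=1$.

**Lemma 3.** *The constants $K,c_1$ and some $\delta\in(0,1)$ can be chosen, depending only on $N$, so that the following hold.*

*(a) We have $p_0\ge1/5$. All $\nabla\log p_i$, $0\le i\le M$, are bounded and $\beta$-Hölder with uniform constants.*

*(b) At $\theta=xe_i$ we have $\nabla\log p_i=(b_i+g_i')(x)e_i$, and $p_i\ge1/2$ if $|x-d_i|\le\delta$.*

*(c) For $x\le d_i$, we have $0<b_i(x)\le C$ and $A_i(x)\ge c(1+x_+)^{N-1}/M$.*

*(d) On $[0,d_i]$ we have $A_i'+sA_i\ge cH_s/M$. Moreover, $M\int_0^{d_i}dx/H_s\le C\,\mathcal I(M,s)$.*

**Proof:** Before the ripple factors are included, the second terms of the $A_i$ contribute at most

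$$\frac35\sum_i(1+\|\theta-z_i\|^2)^{-N}\le\frac35(1+CK^{-2N})$$

to $\sum_{i\ge1}p_i$. Choose $K$ so that this is at most $2/3$.

For the first terms, put $\rho=\min(1+\|\theta\|,R)$, so that $P(x_i)\le C\rho^{N-1}$. We claim that for $k\ge1$,

$$\#\{i:y_i\le k\}\le CM(k/\rho)^{N-1}.$$

This is immediate if $k\ge\rho/2$. Otherwise $\|\theta\|\ge\rho/2$, and $y_i\le k$ places $z_i$ in a cylinder of length $CR$ and radius $CRk/\rho$ around the line through $0$ and $\theta$. Since $Rk/\rho\ge1$, this cylinder contains at most $CR^N(k/\rho)^{N-1}$ integer points, which proves the claim.

Summing over dyadic $k$ gives $\sum_iP(x_i)(1+y_i^2)^{-N}\le CM$. Choose $c_1$ so that the first terms contribute at most $1/20$. Then $\sum_{i\ge1}p_i\le e^{1/10}(2/3+1/20)<4/5$.

Both summands of $A_i$ have uniformly bounded first and second logarithmic derivatives, and hence so does $A_i$. The same holds for $(1+y_i^2)^{-N}$ as a function of $\theta$. This proves (a) for $i\ge1$.

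For $i=0$, use $\nabla\log p_0=-p_0^{-1}\sum_{i\ge1}p_i\nabla\log p_i$. When $\|\theta-\theta'\|\le1$, we have $|p_i(\theta)-p_i(\theta')|\le Cp_i(\theta)\|\theta-\theta'\|$, which gives the Hölder bound. At larger distances it follows from boundedness.

Part (b) follows by differentiation and from $\frac35e^{-1/10}>\frac12$.

For (c) and (d), both summands of $A_i$ increase on $(-\infty,d_i]$, and $P\ge c$ everywhere. On $[0,d_i]$, the function $P$ is comparable to $(1+x)^{N-1}$. There $P'/P\ge c/(1+x)$ if $N\ge2$, and $P'/P\ge c/R$ if $N=1$. The integral bound follows from $d_i\le CM^{1/N}$. ∎

In Example 2, give action $i$ probability $p_i$. In Example 3, give the interval $[i,i+1)$ total probability $p_i$, spread uniformly unless stated otherwise. In each construction below, the parameter stays on the line $\mathbb Re_i$ when goal $i$ is rewarded.

### C.2 Theorem 2

Take $g_i=0$. The flow is $\dot x=A_i'(x)$, so Lemma 3 gives

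$$\tau_i\le\int_0^{d_i}\frac{dx}{A_i'(x)}\le C\,\mathcal I(M,0).\qquad∎$$

### C.3 Theorem 3

Fix $i$, and prescribe the orbit

$$x^{(0)}=0,\qquad x^{(k+1)}=x^{(k)}+h\max\{b_i(x^{(k)}),s\}.$$

Stop at the first $k_*$ with $x^{(k_*)}\ge d_i-\delta$. For small $h$, every step is at most $\delta$, so the final point is successful.

If $\beta=1$, take $g_i=0$. Otherwise put $u=hs$. Fix a smooth function $\phi$ supported in $(-1/2,1/2)$, with $\phi(0)=0$, $\phi'(0)=1$ and $|\phi|\le1$. Set

$$g_i(x)=\sum_{k<k_*}\bigl(s-b_i(x^{(k)})\bigr)_+\,u\,\phi\!\left(\frac{x-x^{(k)}}u\right).$$

Consecutive orbit points are at least $u$ apart, so the supports are disjoint. Thus $|g_i|\le hs^2\le1/10$ and $|g_i'|\le Cs$. Furthermore,

$$|g_i'(x)-g_i'(x')|\le Cs\min\{1,|x-x'|/u\}\le Csu^{-\beta}|x-x'|^\beta=C|x-x'|^\beta.$$

At each $x^{(k)}$ with $k<k_*$, we have $g_i=0$ and $b_i+g_i'=\max\{b_i,s\}$. PG therefore follows the prescribed orbit, and

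$$\mathbb E\tau_i\le\sum_{k<k_*}\frac1{A_i(x^{(k)})}=\sum_{k<k_*}\frac{x^{(k+1)}-x^{(k)}}{h\max\{A_i',sA_i\}(x^{(k)})}\le\frac{CM}h\int_0^{d_i}\frac{dx}{H_s(x)}.$$

The last step uses Lemma 3(d) and the fact that $H_s$ varies by a bounded factor on unit intervals. The integral bound in Lemma 3(d) completes the proof. ∎

### C.4 Theorem 4

Let $q(u)=1-\eta(\sin2\pi u+\sin4\pi u)$. For $X$ with density $q$ on $[0,1)$, put $\zeta=-q'(X)/q(X)$. Then $\zeta$ is bounded, $\mathbb E\zeta=0$, and

$$\mathbb E\zeta^3=-\int_0^1\frac{q'(u)^3}{q(u)^2}\,du=12\pi^3\eta^3+O(\eta^4).$$

Fix a small $\eta>0$ that makes this positive.

On $[i,i+1)$, for $i\ge1$, use the density $p_i(\theta)q(a-x_i)$, with a common ripple $g_i=g$. The extra factor has bounded Lipschitz score and does not change $J_i=p_i$. Each rewarded sample moves the parameter by

$$x^+=x+hb_i(x)+hg'(x)+h\zeta,$$

with a fresh copy of $\zeta$.

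**Choice of ripple.** Put $S(x)=\mathbb E\sin(x+h\zeta)$ and $w(x)=\sin x-S(x)$. The mean of $wS'$ over a period is

$$v=-\tfrac12\mathbb E\sin(h\zeta)=\tfrac1{12}h^3\mathbb E\zeta^3+O(h^5),$$

which is positive for small $h$. Define $g$ by $g(0)=0$ and

$$hg'=\varepsilon w-\varepsilon^2(wS'-v).$$

The right side has mean zero, so $g$ is periodic. For $\varepsilon=\varepsilon(h)$ small, $|g|$, $|g'|$ and $|g''|$ are at most $1/10$.

**Positive drift.** Let $U(x)=x+\varepsilon\sin x$. The function $\bar U(x)=\mathbb EU(x+h\zeta)=x+\varepsilon S(x)$ is increasing. For $x\le d_i$ we have $b_i(x)>0$, and hence

$$\mathbb EU(x^+)\ge\bar U\bigl(x+hg'(x)\bigr)=U(x)+\varepsilon^2v+O(\varepsilon^3).$$

After decreasing $\varepsilon$, the variable $Y=U(x)$ has drift at least $v_*=\varepsilon^2v/2$ per rewarded sample.

**Total time.** Stop when $x\ge d_i-\delta$. For small $h$, the steps of $x$ are at most $\delta$, so the stopped point is successful. Define

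$$W(Y)=\int_0^Y(y_0+y_+)^{1-N}\,dy.$$

Its derivative satisfies $|W''|\le NW'/y_0$ almost everywhere, and the increments of $Y$ are bounded. For $y_0=y_0(N,h)$ large, Taylor's formula shows that $W(Y)$ has drift at least $v_*W'(Y)/2$.

Until stopping, $W(Y)\le W(d_i+1)$. The expected sum of $W'(Y)$ over all visits before stopping is therefore at most $2W(d_i+1)/v_*$. By Lemma 3(c), each visit lasts at most $C(N,h)MW'(Y)$ episodes in expectation. Thus

$$\mathbb E\tau_i\le C(N,h)\,M\int_0^{d_i+1}(1+y)^{1-N}\,dy\le C(N,h)\,\mathcal I(M,1).\qquad∎$$

## D Theorem 5

By reflection, take $\theta^*=D>0$. Write $x=\theta^*-\theta$ and $\varrho(u)=(1-u^2)_+$. The value is $J(x)=\int\varrho(u)p(x+u)\,du$. A single-sample step changes $x$ by

$$\Delta=h\varrho(u)(\log p)'(x+u),$$

where $u$ has density $p(x+\cdot)$.

### D.1 Unimodal Policies

Unimodality gives $p(z)\le1/z$ for $z>0$. Hence $J(x)\le2/(x-1)<1/2$ for $x\ge D/2$, and the process must pass below $D/2$ to succeed. Until then, $x$ never increases.

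Put $k=|(\log p)'(z)|$ for $z\ge2$. We claim that

$$p(z)ke^k\le C\bigl(|p'(z)|+p(z-2)-p(z)\bigr).\tag{4}$$

If $k\le L+1$, the first term suffices. Otherwise (1) gives $p(z-2)\ge p(z)e^{2k-2L}$, and the difference $p(z-2)-p(z)$ suffices.

Define

$$m(x)=\int_{D/4}^\infty|p'(z)|e^{-|z-x|}\,dz.$$

For $x\ge D/2\ge D/4+3$, convexity and (4) give $\mathbb E(e^{|\Delta|}-1)\le Chm(x)$, for any batch size. As in B.1, the function $\int_x^Ddz/m(z)$ then increases by at most $Ch$ per iteration in expectation.

Finally, $\int_{\mathbb R}m=2p(D/4)\le8/D$. Optional stopping and Cauchy–Schwarz yield

$$Ch\,\mathbb E\tau\ge\int_{D/2}^D\frac{dz}{m(z)}\ge\frac{(D/2)^2}{8/D}=\frac{D^3}{32}.\qquad∎$$

### D.2 A Rippled Policy

**The envelope.** Let $F_0$ be the probability density proportional to $\langle z\rangle^{-1}\log^{-2}(e\langle z\rangle)$, where $\langle z\rangle=\sqrt{1+z^2}$. Fix a rescaling $F$ of $F_0$ concentrated enough that $\int\varrho F\ge0.6$.

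The first two logarithmic derivatives of $F$ are bounded, and $F'<0$ on $(0,\infty)$. For $x\ge2$ and $|u|\le1$, the values $|F'(x+u)|$ and $|F'(x)|$ are comparable. Fix $\delta\in(0,1)$ such that $\varrho*F\ge0.55$ on $[-\delta,\delta]$. On $[\delta,2]$,

$$(\varrho*F)'(x)=\int_0^\infty\bigl(\varrho(z-x)-\varrho(z+x)\bigr)F'(z)\,dz\le-c.\tag{5}$$

**The ripple.** Fix $\omega>0$ with $\tan\omega=\omega$. Integration by parts gives

$$\int\varrho\cos\omega u\,du=0,\qquad\int\varrho\cos2\omega u\,du=\frac1{1+\omega^2},\qquad\int\varrho^2\cos2\omega u\,du=\frac{-1}{\omega^2(1+\omega^2)}.$$

Let $\chi$ be a smooth cutoff equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Define

$$G(z)=1+\varepsilon\cos\omega z+\varepsilon h\sin2\omega z,\qquad p(z)=Z^{-1}F(z)\bigl[1+\chi(|z|)(G(|z|)-1)\bigr],$$

where $Z=1+O(\varepsilon)$ normalizes $p$. We choose $\varepsilon$ small first, and then $h_0$.

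The score of $p$ is bounded and Lipschitz, uniformly in $h\le1$. Also $p$ differs from $F$ by $O(\varepsilon)$ in $C^1$. Thus $J\ge1/2$ on $[-\delta,\delta]$, and (5) gives $J'\le-c$ on $[\delta,2]$.

**A periodic Lyapunov weight.** Define

$$n(x)=\frac{2\varepsilon\omega\cos2\omega x}{1+\omega^2},\qquad\mu(x)=\int\varrho(u)^2\,\frac{\varepsilon^2\omega^2\sin^2\omega(x+u)}{1+\varepsilon\cos\omega(x+u)}\,du.$$

The three integrals above give $\int\varrho(u)G'(x+u)\,du=hn(x)$ and

$$\mu(x)=\frac{\varepsilon^2\omega^2}2\left(\frac{16}{15}+\frac{\cos2\omega x}{\omega^2(1+\omega^2)}+O(\varepsilon)\right).$$

The mean of $\cos y/(a+b\cos y)$ is negative when $a>b>0$. Hence, for small $\varepsilon$, the mean $\lambda$ of $2n/\mu$ over a period is negative. The function

$$w(x)=\exp\left(-\int_0^x\Bigl(\frac{2n}\mu-\lambda\Bigr)\right)$$

is smooth, positive and periodic, and it satisfies

$$nw+\tfrac12\mu w'=\tfrac12\lambda\mu w\le-c.\tag{6}$$

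Put $U(x)=\int_0^xw$, which is comparable to $x$ for $x\ge0$.

**The drift.** Let $x\ge2$. We split the expected increment as

$$\frac Zh\,\mathbb E\Delta=\int\varrho(u)(F'G)(x+u)\,du+\int\varrho(u)\bigl(F(x+u)-F(x)\bigr)G'(x+u)\,du+hF(x)n(x).$$

The first integral is at most $-c|F'(x)|$, and the second is $O(\varepsilon|F'(x)|)$. For small $\varepsilon$, we obtain the first of the estimates

$$Z\,\mathbb E\Delta\le-ch|F'(x)|+h^2F(x)n(x),$$

$$Z\,\mathbb E\Delta^2=h^2F(x)\mu(x)+O\bigl(h^2|F'(x)|+h^3F(x)\bigr),\qquad\mathbb E|\Delta|^3\le Ch^3F(x).$$

The other two follow from $(\log p)'=F'/F+G'/G$ and $|F'|\le CF$. Taylor's formula and (6) now give, for $h\le h_0$,

$$\mathbb E[U(x+\Delta)-U(x)]\le-ch^2F(x).\tag{7}$$

On $[\delta,2]$ the left side is at most $-ch+Ch^2$, because $\mathbb E\Delta=hJ'(x)$. So (7) holds for all $x\ge\delta$. On this range the second moment of the increment of $U$ is at most $Ch^2F(x)$.

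**Total time.** Let $\Gamma(y)=(y_0+y)^2\log^2(y_0+y)$. For $y\ge0$ we have $|\Gamma''|\le C\Gamma'/y_0$, and for $x\ge\delta$ we have $\Gamma'(U(x))F(x)\ge c$. For a large absolute constant $y_0$, (7) and Taylor's formula imply that $\Gamma(U(x))$ has drift at most $-ch^2$ while $x>\delta$.

Decrease $h_0$ so that $|\Delta|\le\delta$. The first point with $x\le\delta$ then lies in $[0,\delta]$ and is successful. Optional stopping gives

$$\mathbb E\tau\le Ch^{-2}\,\Gamma(U(D))\le Ch^{-2}D^2\log^2D.\qquad∎$$
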